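# Is the singular value decomposition ill-conditioned because it is unique?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal Tucker decomposition of a real matrix or tensor can have a small latent condition number while its (higher-order) singular value decomposition is ill-conditioned. We ask whether other constraints that leave finitely many solutions can do better. We compare constraints by their mean condition number over all inputs with a given core, with jumps of the solution included. For $m\times n$ matrices of rank $k$ with $m\ge n\ge k+2$, no constraints that are well-posed on all these inputs have a smaller mean than the SVD. If $n\ge 4k+6$ and discontinuities are allowed, we determine the best mean up to factors depending on $k$ and the number of solutions. The dependence on singular value gaps is unavoidable until their relative size falls below $n^{-1/2}$, and one fixed column scaling of the SVD is optimal up to such factors. For a fixed core of any order and a fixed, sufficiently large number of solutions, we find the limit of the best mean as the dimensions grow. For order at least three and equal multilinear ranks, all constraints that determine the factors up to the order and signs of their columns exceed this limit at some core by a factor of order at least $\sqrt n$, where $n$ is the smallest dimension.

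## 1 Introduction

A numerical problem with a continuum of solutions is usually supplemented with constraints that leave only finitely many. We call the result a *refinement* of the problem. Consider the orthogonal Tucker decomposition
$$
X=(U_1\otimes\dots\otimes U_D)S
$$
of a real $n_1\times\dots\times n_D$ tensor of multilinear rank $(k_1,\dots,k_D)$, where the factors $U_i$ have orthonormal columns. For matrices, it reads $X=U_1SU_2^T$. The following refinements are common.

- The singular value decomposition (SVD) makes the core $S$ diagonal, and the higher-order SVD (HOSVD) makes its slices orthogonal [6].
- The factors can be put in triangular form, with or without pivoting, or aligned with reference matrices.
- The core can be rotated to optimise a measure of simplicity [14].

Dewaele and Vannieuwenhoven [8] assigned a *latent condition number* $\kappa_\star$ to the unrefined problem, which is a lower bound for the condition number of every refinement. Throughout this paper, we assume that $2\le k_i<n_i$ and evaluate condition numbers at inputs of unit Frobenius norm. A matrix with nonzero singular values $\sigma_1\ge\dots\ge\sigma_k$ then has
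$$
\kappa_\star(X)=\frac1{\sigma_k},\qquad\text{whereas}\qquad
\kappa_{\rm SVD}(X)=\max\Big\{\frac1{\sigma_k},\ \max_{i<k}\frac{\sqrt2}{\sigma_i-\sigma_{i+1}}\Big\}. \tag{1.1}
$$
In [8], the difference is attributed to the diagonality of the core. This raises a question: *is that particular constraint at fault, or would every refinement be as ill-conditioned?*

At a single input, $\kappa_\star$ is attained by a refinement tailored to that input. Constraints, however, are chosen before the factors are known. We therefore average over the *orbit* of $X$, which consists of the tensors with the same core and arbitrary factors. For a matrix, these are all matrices with the same singular values, so that both numbers in (1.1) are constant on the orbit. We write $\bar\kappa[H](X)$ for the *mean condition number* of a refinement $H$ over the orbit. Precise definitions, which also account for jumps of the solution, are given in Section 3.

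Our first result says that diagonality is the best possible well-posed constraint.

**Theorem 1.1.** *Let $X$ be an $m\times n$ matrix of rank $k$ with $m\ge n$, where $n\ge k+2$ or $(k,n)=(2,3)$. Every refinement $H$ that is well-posed on the orbit of $X$ satisfies*
$$
\bar\kappa[H](X)\ge\kappa_{\rm SVD}(X).
$$

Refinements that break down at some inputs can improve on the SVD, but only to a limited extent. Put $\sigma_{k+1}:=0$ and
$$
\theta(X):=\min_{1\le i\le k}\Big(\sigma_i-\sigma_{i+1}+\frac{\sigma_i}{\sqrt n}\Big).
$$

**Theorem 1.2.** *Consider $m\times n$ matrices of rank $k$, where $m\ge n\ge4k+6$.*

1. *Every refinement $H$ with at most $N$ solutions per input satisfies $\bar\kappa[H](X)\ge c_{k,N}/\theta(X)$ for all $X$.*
2. *One explicit refinement $H_W$ with at most $2^k$ solutions satisfies $\bar\kappa[H_W](X)\le C_k/\theta(X)$ for all $X$.*

For example, take singular values proportional to $(1+\delta,1)$ with $0<\delta\le1$, as in [8, Remark 6.3]. The latent condition number is bounded, but the best mean condition number is of order $\min\{1/\delta,\sqrt n\}$.

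For tensors, the role of the gap is played by a number $\tau(X)$. It is the smallest speed at which the core changes when it is rotated at unit speed. We will see that it is comparable to the distance from $S$ to the cores with a continuous symmetry. Define the *unavoidable condition number*
$$
\kappa_\circ(X):=\max\{\kappa_\star(X),\,1/\tau(X)\}.
$$
For matrices, it equals $\kappa_{\rm SVD}$. We call a refinement *essentially unique* if its solutions differ only in the order and signs of the columns of the factors.

**Theorem 1.3.** *Let $D\ge2$, $n:=\min_i n_i$ and $q:=\sum_i k_i^2$. Every refinement $H$ with at most $N$ solutions satisfies $\bar\kappa[H](X)\ge\kappa_\star(X)$ and*
$$
\frac1{\bar\kappa[H](X)}\le\tau(X)+C\Lambda\sqrt{\frac Dn},
$$
*where $C$ is universal and $\Lambda:=N(q+\log N)$. If $H$ is essentially unique, one may take $\Lambda:=q$.*

*Conversely, if $\tau(X)>0$, some refinement is well-posed on the orbit of $X$, has mean condition number $\kappa_\circ(X)$, and has a number of solutions $N_S$ that depends only on the core. Hence, for a fixed core and fixed $N\ge N_S$, the infimum of $\bar\kappa[H](X)$ tends to $\kappa_\circ(X)$ as $n\to\infty$.*

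For matrices, the SVD attains $\kappa_\circ$ on all orbits at once. The HOSVD does not (Example 7.1), and no essentially unique replacement comes within a bounded factor.

**Theorem 1.4.** *Let $D\ge3$ and $k_1=\dots=k_D=k$. There is a constant $c=c_{k,D}>0$ such that every essentially unique refinement $H$ has an input $X$ with*
$$
\kappa_\circ(X)\le 1/c\qquad\text{and}\qquad\bar\kappa[H](X)\ge c\sqrt{n},\qquad\text{where } n=\min_i n_i.
$$

### 1.1 Notation

We write $\mathrm{St}:=\prod_i\mathrm{St}(n_i,k_i)$ for the product of Stiefel manifolds and $K:=\prod_iO(k_i)\subset\mathbb R^q$. The Lie algebra $\mathfrak k$ of $K$ consists of tuples of skew-symmetric matrices. Tuples are multiplied componentwise, and $\|\cdot\|$ is the Frobenius norm of a matrix, tensor or tuple.

We abbreviate $(U_1\otimes\dots\otimes U_D)S$ to $U\cdot S$ and denote the $i$th flattening by $S_{(i)}$. For a tuple $A$ of skew-symmetric matrices, let
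$$
A*X:=\tfrac{d}{dt}\big|_{t=0}\,e^{tA}\cdot X,\qquad\text{so that}\qquad\|A*X\|\le\sqrt D\,\|A\|\,\|X\|.
$$
Unless stated otherwise, $Q$ is Haar distributed in $\prod_iSO(n_i)$. Since $k_i<n_i$, the tuple $QU$ is uniform in $\mathrm{St}$, and $Q\cdot X$ is uniform in the orbit of $X$.

The Pompeiu–Hausdorff distance is $d_{PH}$. A set is *$r$-separated* if its distinct points are at least $r$ apart. The positive constants $c$ and $C$ depend only on their subscripts, unless stated otherwise, and may change between occurrences.

### 1.2 Summary of contributions and outline

Section 2 recalls the latent condition number and discusses earlier work. Section 3 defines the mean condition number and constructs a refinement that attains $\kappa_\circ$. A strengthening of Theorem 1.1 is proved by a topological argument in Section 4. The lower bounds for discontinuous refinements follow from isoperimetry in Section 5. Sections 6 and 7 contain the analysis of $H_W$ and the proof of Theorem 1.4. We do not determine the best dependence of the constants on the ranks or on $N$.

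## 2 Classic and latent condition numbers

The condition number of a smooth map between Riemannian manifolds is the operator norm of its differential [17]. A problem with isolated, smoothly varying solutions has one such number for each solution map [4, Chapter 14].

Let $\mathcal X$ be the manifold of $n_1\times\dots\times n_D$ tensors of multilinear rank $(k_1,\dots,k_D)$. As in [8], perturbed inputs remain in $\mathcal X$. Let $\mathcal Y$ be the set of pairs $(U,S)$ where $U\in\mathrm{St}$ and $S$ has full multilinear rank. We give $\mathcal Y$ the distance $(d_{\rm St}(U,U')^2+\|S-S'\|^2)^{1/2}$, where $d_{\rm St}$ is the geodesic distance of the Frobenius metric. The fibres of $G(U,S):=U\cdot S$ are
$$
G^{-1}(U\cdot S)=\{(Ug,\ g^{-1}\cdot S)\mid g\in K\}.
$$

The latent condition number is the worst-case rate at which the fibre moves away from a fixed solution when the input is perturbed. If $\|X\|=1$, the absolute and relative metrics of [8] agree, and [8, Proposition 6.2] gives
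$$
\kappa_\star(X)=1/\sigma(X)\ge1,\qquad\text{where}\qquad\sigma(X):=\min_i\sigma_{k_i}(S_{(i)}).
$$

We also use the orthogonal splitting from the proof of that proposition. Write a tangent vector to $\mathrm{St}$ as $\dot U_i=U_i\Omega_i+U_i^\perp B_i$, where $\Omega\in\mathfrak k$ and $[U_i\ \ U_i^\perp]$ is orthogonal. Then $\|\dot U\|^2=\|\Omega\|^2+\sum_i\|B_i\|^2$ and
$$
\|DG(U,S)[\dot U,\dot S]\|^2=\|\Omega*S+\dot S\|^2+\sum_i\|B_iS_{(i)}\|^2. \tag{2.1}
$$

### 2.1 Related work

The best lower bound we know that applies to all refinements is $\kappa_\star$ [8, Corollary 1.2]. Dewaele [7] extended the theory to subsets of the output variables. Neither bound involves singular value gaps. The dependence of the SVD itself on these gaps is classical; see [18, 19].

Topological obstructions to continuous decompositions are also well known. Eigenvectors can change sign along a loop of matrices [13], and the smoothness and periodicity of matrix factors are studied in [5, 9]. Dym, Lawrence and Siegel [10] used homotopy and homology to rule out continuous choices of orbit representatives for several group actions. Section 4 uses an obstruction of this kind to obtain a sharp quantitative bound on orbits where continuous refinements do exist.

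The use of concentration on orthogonal groups to produce almost invariant objects goes back to Gromov and Milman [12]. See Funano [11] for concentration of Lipschitz maps into metric spaces. Section 5 follows this idea, but needs an estimate for discontinuous set-valued maps. The weights in its proof are modelled on the exponential mechanism [15].

Section 6 rests on two familiar ideas: random perturbations open eigenvalue gaps [1], and volumes of tubes control average condition numbers [4].

## 3 Proposed theory of condition for refinements

**Definition 3.1.** A *refinement with at most $N$ solutions* is a Borel map $H$ that assigns to every $X\in\mathcal X$ a nonempty set $H(X)\subseteq G^{-1}(X)$ of at most $N$ points. It is *well-posed on an orbit* if every point of the orbit has a neighbourhood in $\mathcal X$ on which $H$ consists of finitely many continuous solution maps with pairwise distinct values.

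Constraints such as those of the SVD leave infinitely many solutions at exceptional inputs. There, we keep one solution, chosen measurably.

**Definition 3.2.** The *forward error* of $H$ at noise level $\varepsilon$ is
$$
\omega_\varepsilon(X):=\sup\{d_{PH}(H(X),H(X'))\mid X'\in\mathcal X,\ \|X'-X\|<\varepsilon\},
$$
and its *mean condition number* is
$$
\bar\kappa[H](X):=\liminf_{\varepsilon\to0}\frac{\mathbb E\,\omega_\varepsilon(Q\cdot X)}{\varepsilon}.
$$
If $Q$ is instead Haar distributed in a closed subgroup $\mathcal G$, we write $\bar\kappa_{\mathcal G}$.

The superlevel sets of $\omega_\varepsilon$ are projections of Borel sets, so the expectations are defined. If $H$ is well-posed on the orbit with smooth solution maps, then $\bar\kappa$ is the average over the orbit of their largest classic condition number.

In general, taking the expectation before the limit also counts jumps, which typically cause an error of order one with probability of order $\varepsilon$. Ignoring them would make our question trivial, since one could cut $\mathcal X$ into tiny cells and use a tailored solution map on each. Note that the sign ambiguity of the SVD causes no jumps, because $H(X)$ may contain all choices of signs.

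The definition of $\kappa_\star$ gives $\liminf_{\varepsilon\to0}\omega_\varepsilon/\varepsilon\ge\kappa_\star$ pointwise. By Fatou's lemma,
$$
\bar\kappa[H](X)\ge\kappa_\star(X)\ge1. \tag{3.1}
$$
If $A$ lies in the Lie algebra of $\mathcal G$ and $\bar\kappa_{\mathcal G}[H](X)<\infty$, then
$$
\mathbb E_{Q\in\mathcal G}\,d_{PH}\big(H(Q\cdot X),H(Qe^{A}\cdot X)\big)\le\|A*X\|\,\bar\kappa_{\mathcal G}[H](X). \tag{3.2}
$$
To see this, divide the path $Qe^{tA}\cdot X$, $0\le t\le1$, into $\lfloor\|A*X\|/\varepsilon\rfloor+1$ equal steps. By invariance of the Haar measure, each step contributes at most $\mathbb E\,\omega_\varepsilon(Q\cdot X)$. Then take the limit inferior.

**Definition 3.3.** The *symmetry gap* of $X=U\cdot S$ is
$$
\tau(X):=\min\{\|\Omega*S\|\mid\Omega\in\mathfrak k,\ \|\Omega\|=1\}.
$$

This is the smallest singular value of a matrix built from the core, and it does not depend on the choice of decomposition. It is positive exactly when the stabiliser $K_S:=\{g\in K\mid g\cdot S=S\}$ is finite. The usual slice construction for compact group actions gives the converse part of Theorem 1.3.

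**Proposition 3.4.** *If $\tau(X)>0$, there is a refinement with at most $N_S:=|K_S|$ solutions that is well-posed on the orbit of $X$. Its solution maps are smooth and have condition number $\kappa_\circ(X)$ everywhere on that orbit.*

*Proof.* Let $\mathcal N$ be a small ball around $S$ in the affine space $S+(\mathfrak k*S)^\perp$. The sets $g\cdot\mathcal N$ are the normal discs of a tubular neighbourhood of $K\cdot S$. Hence, requiring the core to lie in $\mathcal N$ leaves exactly $|K_S|$ solutions for every input near the orbit of $X$. On the orbit itself, they all have core $S$. Away from the orbit, choose any one solution measurably.

If $\dot S$ is tangent to $\mathcal N$, the first term in (2.1) equals $\|\Omega*S\|^2+\|\dot S\|^2$. Thus, the differential of $G|_{\mathrm{St}\times\mathcal N}$ at $(U,S)$ has smallest singular value $\min\{\tau,1,\sigma\}=1/\kappa_\circ$. As $\dim(\mathrm{St}\times\mathcal N)=\dim\mathcal X$, the inverse function theorem completes the proof. ∎

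**Example 3.5 (The SVD).** Let $S=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ and $J_{ij}:=e_ie_j^T-e_je_i^T$ for $i<j$. Then
$$
(aJ_{ij},bJ_{ij})*\Sigma=(a\sigma_j-b\sigma_i)\,e_ie_j^T-(a\sigma_i-b\sigma_j)\,e_je_i^T.
$$
It follows that $\Omega\mapsto\Omega*\Sigma$ has singular values $(\sigma_i\pm\sigma_j)/\sqrt2$, so that $\tau=\min_{i<k}(\sigma_i-\sigma_{i+1})/\sqrt2$. If $\tau>0$, then $(\mathfrak k*\Sigma)^\perp$ consists of the diagonal matrices. The refinement of Proposition 3.4 is then the SVD, and we recover (1.1).

The symmetry gap is, up to constants, a distance to ill-posedness.

**Proposition 3.6.** *Let $\mathcal S$ be the set of $k_1\times\dots\times k_D$ tensors with an infinite stabiliser in $K$. Then*
$$
D^{-1/2}\,\tau(X)\le\operatorname{dist}(S,\mathcal S)\le C_{k_1,\dots,k_D}\,\tau(X).
$$

*Proof.* If $\Omega*S'=0$ and $\|\Omega\|=1$, then $\tau\le\|\Omega*(S-S')\|\le\sqrt D\,\|S-S'\|$.

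Conversely, let $\Omega$ attain $\tau$. After a rotation, it lies in the subspace $\mathfrak t\subseteq\mathfrak k$ spanned by $J_{12},J_{34},\dots$ in each mode. These generators commute. Therefore, the tensor space splits orthogonally into $\mathfrak t$-invariant lines and planes, on which
$$
\|\Omega'*S_\alpha\|=|\alpha(\Omega')|\,\|S_\alpha\|\qquad(\Omega'\in\mathfrak t)
$$
for a fixed finite family of linear forms $\alpha$ on $\mathfrak t$. By compactness, there is a $c>0$, depending only on the ranks, such that every spanning subfamily contains a form with $|\alpha(\Omega)|\ge c$.

Delete all components $S_\alpha$ with $|\alpha(\Omega)|\ge c$. This changes $S$ by at most $\tau/c$. The remaining forms do not span, so some nonzero element of $\mathfrak t$ annihilates the resulting tensor. ∎

### 3.1 Solution sets as subsets of the group

For $U\in\mathrm{St}$ and $g,h\in K$, put $d_K(g,h):=d_{\rm St}(Ug,Uh)$.

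**Lemma 3.7.** *The distance $d_K$ is bi-invariant, does not depend on $U$, and has the following properties.*

1. *$\|g-h\|\le d_K(g,h)\le\frac\pi2\|g-h\|$.*
2. *If $d_K(g,h)<\pi$, it is the length of a geodesic in $K$ from $g$ to $h$.*
3. *If $\Omega\in\mathfrak k$ has unit norm and $0\le t\le\pi$, then $d_K(e^{t\Omega}g,g)=t$.*

*Moreover, every loop in $O(k)$ of length less than $2\sqrt2\pi$ is contractible.*

*Proof.* Let $e^{\mathrm i\phi_j}$ with $|\phi_j|\le\pi$ be the eigenvalues of the components of $g^{-1}h$. All claims about $d_K$ follow from the formula $d_K(g,h)^2=\sum_j\phi_j^2$, which we now verify.

Right multiplication by $K$ is an isometry of $\mathrm{St}$, so we may assume that $g^{-1}h$ is in real block diagonal form. Corresponding columns of $Ug$ and $Uh$ then enclose the angles $|\phi_j|$. This gives the lower bound, since $\mathrm{St}$ lies in a product of spheres. The bound is attained by rotating pairs of columns in their planes at constant speed. A column with an unpaired eigenvalue $-1$ is turned through a direction orthogonal to the range of $U_i$.

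Finally, translate a loop in $O(k)$ so that it starts at the identity. If it is shorter than $2\sqrt2\pi$, it stays in $SO(k)$ at distance less than $\sqrt2\pi$ from the identity. No matrix there has the eigenvalue $-1$, so the principal logarithm contracts the loop. ∎

We encode a refinement by the sets
$$
\Gamma(U,S):=\{g\in K\mid(Ug,g^{-1}\cdot S)\in H(U\cdot S)\}.
$$
The definition and the triangle inequality give
$$
\Gamma(U,h\cdot S)=h\,\Gamma(Uh,S)\qquad(h\in K), \tag{3.3}
$$
$$
d_{PH}\big(\Gamma(U,S),\Gamma(U',S')\big)\le d_{PH}\big(H(U\cdot S),H(U'\cdot S')\big)+d_{\rm St}(U,U'). \tag{3.4}
$$
If $H$ is essentially unique, then each $\Gamma(U,S)$ is $2$-separated and has at most $\prod_i2^{k_i}k_i!\le e^q$ points.

## 4 Condition number of well-posed matrix decompositions

In this section, we show that a refinement with uniformly separated solutions can beat the SVD only by occasionally making errors that do not shrink with the noise.

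**Theorem 4.1.** *Let $X$ be as in Theorem 1.1. Suppose that, for some $0<r\le2$, the sets $\Gamma(U,S)$ of a refinement $H$ are $r$-separated whenever $U\cdot S$ is in the orbit of $X$. If $\bar\kappa[H](X)<\kappa_{\rm SVD}(X)$, then*
$$
\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\,\mathbb P\big(\omega_\varepsilon(Q\cdot X)\ge r/8\big)>0.
$$

If $H$ is well-posed on the orbit, compactness shows that such an $r$ exists and that $\omega_\varepsilon\to0$ uniformly on the orbit. Thus, Theorem 4.1 implies Theorem 1.1.

**Remark 4.2.** Theorem 1.1 can fail if $n=k+1$. For $(k,n)=(3,4)$, the kernel of $X$ is spanned by a unit quaternion $z$. Set $U_2:=\pm[\mathbf iz\ \ \mathbf jz\ \ \mathbf kz]$ and take the polar decomposition $XU_2=U_1S$. This two-valued refinement is smooth on all of $\mathcal X$, including the matrices with repeated singular values.

### 4.1 Proof of Theorem 4.1

The following lemma is a discrete form of lifting to a covering space.

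**Lemma 4.3.** *Let $0<r\le2$. Suppose that each vertex $v$ of a triangulated disc carries a nonempty $r$-separated set $\Gamma_v\subset K$, and that $d_{PH}(\Gamma_v,\Gamma_w)<r/4$ for adjacent vertices. Let $v_0,\dots,v_M=v_0$ be the boundary vertices in order. Let $R$ be a loop in $K$, divided by points $R_0,\dots,R_M=R_0$ into arcs shorter than $r/4$. Then $R$ is homotopic to a loop of length at most*
$$
L:=\sum_{l=0}^{M-1}d_{PH}(R_l\Gamma_{v_l},\,R_{l+1}\Gamma_{v_{l+1}}).
$$

*Proof.* For adjacent $v$ and $w$, the nearest-point maps between $\Gamma_v$ and $\Gamma_w$ are inverse bijections. Their composition around a triangle moves points by less than $r$, so it is the identity. Since the disc is simply connected, we can choose $g_v\in\Gamma_v$ with $d_K(g_v,g_w)<r/4$ on every edge. After multiplying all sets on the right by $g_{v_0}^{-1}$, we may assume that $g_{v_0}$ is the identity.

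Join adjacent $g_v$ by shortest geodesics. By Lemma 3.7, every triangle is contractible, and hence so is the boundary polygon $\gamma$. The pointwise product $R\gamma$ is therefore homotopic to $R$.

Its arc from $R_lg_{v_l}$ to $R_{l+1}g_{v_{l+1}}$ is shorter than $r/2$, so replacing it by a shortest geodesic preserves the homotopy class. By separation, the endpoint of this geodesic is the point of $R_{l+1}\Gamma_{v_{l+1}}$ nearest to its starting point. Its length is thus at most the $l$th term of $L$. ∎

*Proof of Theorem 4.1.* Write $X=U\cdot\Sigma$ and $\bar\kappa:=\bar\kappa[H](X)$. By (3.1), we have $\kappa_{\rm SVD}=\sqrt2/\delta$, where $\delta=\sigma_i-\sigma_{i+1}\ge0$ for some $i<k$. Set
$$
\Omega:=(J_{i,i+1},J_{i,i+1}),\qquad A:=U\Omega U^T,\qquad R(t):=e^{t\Omega}\quad(0\le t\le2\pi).
$$
Then $e^{tA}U=UR(t)$ and $\|A*X\|=\sqrt2\,\delta$. Both components of $R$ are noncontractible in $O(k)$. By Lemma 3.7 and Minkowski's inequality, every loop homotopic to $R$ has length at least $\sqrt2\cdot2\sqrt2\pi=4\pi$.

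Assume that $n\ge k+2$. Then $\mathrm{St}$ is simply connected, so the loop $UR(t)$ is the boundary of a smooth map $\Psi$ from a disc to $\mathrm{St}$. For $\varepsilon<r/8$, triangulate the disc with $O(\varepsilon^{-2})$ vertices so that the image of every edge is shorter than $\varepsilon/2$. Let $0=t_0<\dots<t_M=2\pi$ be the parameters of the boundary vertices, and put $R_l:=R(t_l)$ and $\Gamma_v:=\Gamma(Q\Psi(v),\Sigma)$.

The inputs $X_v:=Q\Psi(v)\cdot\Sigma$ are uniform in the orbit, and adjacent ones are less than $\varepsilon$ apart. Let $\mathcal E$ be the event that $\omega_\varepsilon(X_v)<r/8$ for all $v$. On $\mathcal E$, inequality (3.4) shows that Lemma 4.3 applies, so that $L\ge4\pi$.

On the other hand, by (3.3) and (3.4), the $l$th term of $L$ is always at most
$$
d_{PH}\big(H(Qe^{t_lA}\cdot X),\,H(Qe^{t_{l+1}A}\cdot X)\big).
$$
Summing (3.2) over $l$ gives
$$
4\pi\,\mathbb P(\mathcal E)\le\mathbb E L\le2\pi\sqrt2\,\delta\,\bar\kappa .
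$$
Hence, $\mathcal E$ fails with probability at least $1-\bar\kappa/\kappa_{\rm SVD}>0$. A union bound over the vertices proves the claim.

If $(k,n)=(2,3)$, traverse $R$ twice. The loop $UR(t)$ is then contractible in $\mathrm{St}$, since $\mathrm{St}(3,2)\cong SO(3)$. Both components of $R$ have winding number two in $SO(2)$. The lower bound on $L$ and the upper bound on $\mathbb EL$ both double, and the conclusion is the same. ∎

## 5 Condition number of general refinements

We now drop all continuity assumptions. Let $X=U\cdot S$ and let $E_i\subseteq\mathbb R^{n_i}$ be subspaces of dimension at least $\nu\ge3$. Put $\mathcal G:=\prod_iSO(E_i)$, where $SO(E_i)$ acts as the identity on $E_i^\perp$. Let $s>0$ be such that $\|A*X\|\le s\|A\|$ for all $A$ in the Lie algebra of $\mathcal G$.

**Theorem 5.1.** *Let $H$ and $\Lambda$ be as in Theorem 1.3, with $\bar\kappa:=\bar\kappa[H](X)<\infty$. If $\Omega\in\mathfrak k$ has unit norm and $U\Omega U^T$ lies in the Lie algebra of $\mathcal G$, then*
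$$
1\le\|\Omega*S\|\,\bar\kappa+C\Lambda\,\frac{s\bar\kappa+1}{\sqrt\nu}.
$$

*Proof of Theorem 1.3.* Take $E_i=\mathbb R^{n_i}$ and $s=\sqrt D$, and let $\Omega$ attain $\tau(X)$. Dividing by $\bar\kappa\ge1$ gives the displayed inequality. The remaining claims follow from (3.1) and Proposition 3.4. ∎

*Proof of Theorem 1.2, part 1.* For $i<k$, let $E_1$ and $E_2$ be the orthogonal complements of the first $i-1$ left and right singular vectors. We can take $\nu=n-k+2$, $s=\sqrt2\sigma_i$ and $\Omega=\frac12(J_{i,i+1},J_{i,i+1})$. Since $1/\bar\kappa\le\sigma_k\le\sigma_i$, we obtain
$$
\frac1{\bar\kappa}\le\frac{\sigma_i-\sigma_{i+1}}{\sqrt2}+\frac{C\Lambda\,\sigma_i}{\sqrt{n-k+2}}.
$$
The term $i=k$ in $\theta(X)$ is covered by $1/\bar\kappa\le\sigma_k$. ∎

### 5.1 Proof of Theorem 5.1

The main step is to show that a well-conditioned refinement in high dimension is close to a constraint on the core alone. That is, $\Gamma(U,S)$ hardly depends on $U$.

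**Lemma 5.2.** *Let $H$ have at most $N$ solutions and let $\kappa:=\bar\kappa_{\mathcal G}[H](X)<\infty$. Some value $\Gamma_0$ of the map $\Gamma(Q):=\Gamma(QU,S)$ on $\mathcal G$ satisfies*
$$
\mathbb E_{Q\in\mathcal G}\,d_{PH}(\Gamma(Q),\Gamma_0)\le C\,(q+\log N)\,\frac{s\kappa+1}{\sqrt\nu}.
$$

*Proof.* We first record an inequality for scalar functions. On a compact connected Riemannian manifold with Ricci curvature at least $R>0$ and normalised volume $\mu$, the isoperimetric inequality of Bakry and Ledoux [3] implies that
$$
\liminf_{\varepsilon\to0}\frac{\mu(F^\varepsilon)-\mu(F)}\varepsilon\ge\sqrt{2R/\pi}\,\min\{\mu(F),1-\mu(F)\}
$$
for all Borel sets $F$. Here, $F^\varepsilon$ is the open $\varepsilon$-neighbourhood of $F$.

In the Frobenius metric, $SO(j)$ has Ricci curvature $(j-2)/4$ [2, Appendix F]. On $\mathcal G\times\mathcal G$, the constant above is therefore at least $h:=\sqrt\nu/5$. Let $u$ be a bounded Borel function on $\mathcal G\times\mathcal G$. Integrating over its sublevel sets and using Fatou's lemma yields
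$$
h\,\mathbb E|u-\operatorname{med}u|\le\liminf_{\varepsilon\to0}\frac1\varepsilon\,\mathbb E\Big[u(p)-\inf_{d(p,p')<\varepsilon}u(p')\Big], \tag{5.1}
$$
where $p$ is uniform and $\operatorname{med}u$ is any median.

For $p=(x,y)$ and $p'=(x',y')$ in $\mathcal G\times\mathcal G$, put
$$
\Delta:=d_{PH}(\Gamma(x),\Gamma(x'))+d_{PH}(\Gamma(y),\Gamma(y')).
$$
If $d(p,p')<\varepsilon$, then (3.4) gives
$$
\Delta\le w_\varepsilon(p):=\omega_{s\varepsilon}(x\cdot X)+\omega_{s\varepsilon}(y\cdot X)+2\varepsilon .
$$
Along some sequence $\varepsilon\to0$, we have $\mathbb Ew_\varepsilon/\varepsilon\to2v$, where $v:=s\kappa+1$.

For $z\in\mathbb R^q$, let $a_z(p)$ and $b_z(p)$ be the Euclidean distances from $z$ to $\Gamma(x)$ and to $\Gamma(y)$. We will bound the mean of
$$
T(p):=\max_{z\in\Gamma(y)}a_z(p).
$$
Set $\lambda:=h/(50v)$ and define
$$
f_z:=\frac{e^{\lambda(a_z-2b_z)}}{\int_{\mathbb R^q}e^{\lambda(a_\zeta-2b_\zeta)}\,d\zeta},\qquad
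\chi_z:=\min\{1,\lambda(a_z-b_z)_+\},\qquad u_z:=f_z\chi_z .
$$
Exchanging $x$ and $y$ changes the sign of $a_z-b_z$, so zero is a median of $u_z$. Moreover, $f_z(p')\ge e^{-4\lambda\Delta}f_z(p)$ and $|\chi_z(p)-\chi_z(p')|\le\lambda\Delta$. It follows that
$$
u_z(p)-u_z(p')\le5\lambda\Delta\,f_z(p).
$$
Apply (5.1) to each $u_z$ and integrate over $z$. Using $\int f_z\,dz=1$ and Fatou's lemma along the above sequence, we get
$$
\mathbb E\int u_z\,dz\le\frac{10\lambda v}h=\frac15. \tag{5.2}
$$

Next, we bound this integral from below. Let $I:=\int e^{-\lambda\|z\|}dz$ and let $z_*\in\Gamma(y)$ attain $T$. Since $a_z-2b_z\ge T-3\|z-z_*\|$, the denominator of $f_z$ is at least $e^{\lambda T}3^{-q}I$. Where $\chi_z<1$, the numerator is at most $e^{1-\lambda b_z}$, whose integral is at most $eNI$. Therefore,
$$
\int u_z\,dz\ge1-eN3^qe^{-\lambda T}.
$$
This is at least $\frac12$ if $\lambda T\ge\ell:=\log(2eN3^q)$. By (5.2), that event has probability at most $\frac25$, so $\operatorname{med}T\le\ell/\lambda$. As $|T(p)-T(p')|\le\Delta$, another application of (5.1) gives
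$$
\mathbb ET\le\frac\ell\lambda+\frac{2v}h=(50\ell+2)\frac vh .
$$
By symmetry and Lemma 3.7, $\mathbb E\,d_{PH}(\Gamma(x),\Gamma(y))\le\pi\,\mathbb ET$. Fixing a suitable $y$ proves the lemma. ∎

*Proof of Theorem 5.1.* Let $P$ be Haar distributed in $\prod_iSO(n_i)$ and consider the refinements $X'\mapsto P^{-1}H(P\cdot X')$, where $P^{-1}$ acts on the factors. By Fatou's lemma, applied along a sequence that realises $\bar\kappa$, one of them has $\bar\kappa_{\mathcal G}\le\bar\kappa$. We may thus assume this of $H$. Let $\Gamma_0$ be given by Lemma 5.2 and let $\eta$ be the bound in that lemma.

Put $\rho:=1$ if $H$ is essentially unique and $\rho:=1/N$ otherwise. We claim that
$$
d_{PH}(\Gamma_0,e^{\rho\Omega}\Gamma_0)\ge\rho. \tag{5.3}
$$
In the first case, $\Gamma_0$ is $2$-separated. For $g\in\Gamma_0$, the point $e^\Omega g$ is at distance $1$ from $g$, and hence at distance at least $1$ from every point of $\Gamma_0$.

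In the second case, call the left-hand side $\delta$. Choose a map $\phi:\Gamma_0\to\Gamma_0$ with $d_K(e^{\rho\Omega}g,\phi(g))\le\delta$ for all $g$. It has a periodic point $g$ of some period $j\le N$. Lemma 3.7 and the triangle inequality give $j\rho=d_K(e^{j\rho\Omega}g,g)\le j\delta$. This proves (5.3).

Now let $A:=U\Omega U^T$. By (3.3), we have $e^{\rho\Omega}\,\Gamma(Qe^{\rho A})=\Gamma(QU,e^{\rho\Omega}\cdot S)$. Hence, (3.4) and (3.2) give
$$
\mathbb E_{Q\in\mathcal G}\,d_{PH}\big(\Gamma(Q),\,e^{\rho\Omega}\,\Gamma(Qe^{\rho A})\big)\le\rho\,\|\Omega*S\|\,\bar\kappa .
$$
Both $\Gamma(Q)$ and $\Gamma(Qe^{\rho A})$ are within mean distance $\eta$ of $\Gamma_0$. With (5.3), this yields
$$
\rho\le\rho\,\|\Omega*S\|\,\bar\kappa+2\eta.
$$
Divide by $\rho$, and recall that we may take $\log N\le q$ in the essentially unique case. ∎

## 6 Condition number of a scaled singular value decomposition

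The lower bound of Theorem 1.2 is attained by breaking the orthogonal invariance of the SVD in a fixed way.

**Definition 6.1.** Let $W$ be the $n\times n$ diagonal matrix whose first $p:=\lfloor n/2\rfloor$ diagonal entries are $\sqrt2$ and whose other diagonal entries are $1$. The *scaled SVD* $H_W(X)$ consists of the decompositions $X=U_1SU_2^T$ in which $U_1$ holds the first $k$ left singular vectors of $XW$, in order, and $S$ is symmetric positive definite.

Given $U_1$, the other factors are obtained from the polar decomposition $U_1^TX=SU_2^T$. The $2^k$ solutions differ only in the signs of the columns.

*Proof of Theorem 1.2, part 2.* Let $\tilde\sigma_i$ be the singular values of $XW$. Put $\gamma_i:=\tilde\sigma_i-\tilde\sigma_{i+1}$ and $\gamma:=\min_{i\le k}\gamma_i$. We first bound the forward error in terms of $\gamma$, and then estimate the mean of $1/\gamma$.

*Forward error.* If $\gamma>0$, the solution maps are smooth. Applying (2.1) and Example 3.5 to $XW$ gives $\|\dot U_1\|\le2\|\dot X\|/\gamma$.

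We have $U_2=P^TU_1$, where $P$ is the rank-$k$ partial isometry in the polar decomposition of $X$. In the singular vector bases of $X$, its derivative has entries $(\dot X_{ij}-\dot X_{ji})/(\sigma_i+\sigma_j)$ for $i,j\le k$. The entries with exactly one index greater than $k$ are $\dot X_{ij}/\sigma_{\min\{i,j\}}$, and the others vanish. Thus,
$$
\|\dot P\|\le\|\dot X\|/\sigma_k\le\sqrt2\,\|\dot X\|/\gamma.
$$
Since $S=U_1^TXU_2$, every solution map has condition number at most $C/\gamma$ where $\|X\|\le2$.

For sufficiently small $\varepsilon$, every input within distance $\varepsilon$ of a point of the orbit is joined to that point by a path in $\mathcal X$ of length at most $2\varepsilon$. The function $\gamma$ is $3$-Lipschitz. If $\gamma\ge12\varepsilon$ at the starting point, integration along this path gives $\omega_\varepsilon\le C\varepsilon/\gamma$. Otherwise, we use the bound $\omega_\varepsilon\le C_k$, which holds because any two $k$-frames lie in a copy of $\mathrm{St}(2k,k)$. In both cases, $\omega_\varepsilon\le C_k\varepsilon/\gamma$, so that
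$$
\bar\kappa[H_W](X)\le C_k\,\mathbb E\,\frac1{\gamma(Q\cdot X)}. \tag{6.1}
$$

*Distribution of the scaled singular values.* At $Q\cdot X$, the numbers $\tilde\sigma_1^2,\dots,\tilde\sigma_k^2$ are the eigenvalues of $\Sigma B\Sigma$. Here, $B:=V^TW^2V=:I+T$ and $V$ is uniform in $\mathrm{St}(n,k)$. The matrix $T$ has the matrix beta distribution [16, Section 3.3]. Its density on $0\prec T\prec I$ is proportional to $e^{-\phi(T)}$, where
$$
\phi(T)=-a\log\det T-b\log\det(I-T),\qquad a=\tfrac{p-k-1}2,\quad b=\tfrac{n-p-k-1}2 .
$$
Since $n\ge4k+6$, we have $n/8\le a\le b\le n/4$. The minimiser of $\phi$ is $t_0I$ with $t_0=a/(a+b)\in[\frac13,\frac12]$. The Hessian of $\phi$ is at least $n/4$ everywhere, and at most $12n$ on the ball $\|T-t_0I\|\le\frac16$. It follows that $Z:=\sqrt n\,(T-t_0I)$ has a density bounded by $C_ke^{-\|Z\|^2/8}$.

*Gap estimates.* Write $B=\beta I+Z/\sqrt n$ with $\beta:=1+t_0$. We have $I\preceq B\preceq2I$ and $\lambda_{\min}(B)\sigma_j^2\le\tilde\sigma_j^2\le\lambda_{\max}(B)\sigma_j^2$. These imply that $\tilde\sigma_j\ge\sigma_j$ and $|\tilde\sigma_j-\sqrt\beta\sigma_j|\le\sigma_j\|Z\|/(2\sqrt n)$. Hence, for $i<k$,
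$$
\sigma_i-\sigma_{i+1}\le\gamma_i+\|Z\|\,\frac{\sigma_i}{\sqrt n}. \tag{6.2}
$$

Let $\mathcal D$ be the set of symmetric matrices $Z'$ for which $\Sigma(\beta I+Z'/\sqrt n)\Sigma$ has a repeated eigenvalue. Lower the $i$th eigenvalue of $\Sigma B\Sigma$ to the $(i+1)$st, keeping the eigenvectors, and write the result as $\Sigma B'\Sigma$. Then $B-B'$ has rank at most one, and
$$
0\preceq B-B'\preceq\Big(1-\frac{\tilde\sigma_{i+1}^2}{\tilde\sigma_i^2}\Big)B\preceq\frac{4\gamma_i}{\sigma_i}I .
$$
Therefore,
$$
\operatorname{dist}(Z,\mathcal D)\le4\sqrt n\,\gamma_i/\sigma_i. \tag{6.3}
$$
Combining (6.2) and (6.3), and using $\gamma_k\ge\sigma_k$ for the last index, we find
$$
\frac{\theta(X)}\gamma\le2+\frac{4(1+\|Z\|)}{\operatorname{dist}(Z,\mathcal D)}. \tag{6.4}
$$

The set $\mathcal D$ is an invertible affine image of the set of symmetric matrices with a repeated eigenvalue. It is thus a real algebraic set of codimension two, defined by a polynomial of degree $k(k-1)$. Wongkew's theorem [20] states that, in any unit ball, the points within distance $\eta\le1$ of a real algebraic set of codimension two have volume $O(\eta^2)$. The constant depends only on the ambient dimension and the degrees of the defining polynomials.

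Consequently, the integral of $1/\operatorname{dist}(\cdot,\mathcal D)$ over any unit ball is at most $C_k$. Covering the space with unit balls and using the bound on the density of $Z$ shows that the right-hand side of (6.4) has mean at most $C_k$. The result follows from (6.1). ∎

## 7 Condition number of higher-order decompositions

For tensors, the constraints of the HOSVD can cause ill-conditioning that other constraints avoid.

**Example 7.1.** Let $D\ge3$ and $S=\sum_{j=1}^k\lambda_je_j^{\otimes D}$, where $\lambda_1>\dots>\lambda_k>0$ and $\|S\|=1$. The terms of $\Omega*S$ belonging to different modes or different $j$ have disjoint supports. Thus,
$$
\|\Omega*S\|^2=\sum_{i,j}\lambda_j^2\|\Omega_ie_j\|^2\ge\lambda_k^2\|\Omega\|^2,
$$
and $\kappa_\circ=\kappa_\star=1/\lambda_k$. By Proposition 3.4, one refinement attains the latent condition number on the entire orbit.

By contrast, the perturbation $\dot S=e_1\otimes e_2^{\otimes(D-1)}$ rotates the two leading eigenvectors of $S_{(1)}S_{(1)}^T$ at speed $\lambda_2/(\lambda_1^2-\lambda_2^2)$. The condition number of the HOSVD is therefore unbounded as $\lambda_2\to\lambda_1$.

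The refinement in this example depends on the core. We finish by showing that no single essentially unique refinement works for all cores. Let $D\ge3$ and $k_1=\dots=k_D=k$. Call a core *regular* if it has full multilinear rank and a positive symmetry gap. Let $R(t):=(e^{tJ_{12}},I,\dots,I)$ for $0\le t\le2\pi$, which is a noncontractible loop in $K$.

**Lemma 7.2.** *There is a continuous map $\Psi$ from a closed disc to the regular cores of unit norm whose boundary loop is $R(t)^{-1}\cdot S_0$ for some core $S_0$.*

*Proof.* First let $k=2$. The cores with a rank-deficient flattening have codimension $2^{D-1}-1\ge3$.

The space $(\mathbb R^2)^{\otimes D}$ splits into planes indexed by the sign vectors $\epsilon\in\{1\}\times\{\pm1\}^{D-1}$. On the plane indexed by $\epsilon$, the tuple $(a_1J_{12},\dots,a_DJ_{12})$ generates a rotation with speed $\langle\epsilon,a\rangle$. The sign vectors span $\mathbb R^D$ and satisfy $\sum_\epsilon\epsilon_2\epsilon_3\,\epsilon=0$, so they still span after any one is removed. A core with $\tau=0$ must therefore vanish in at least two planes, which is a condition of codimension four.

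Thus, the nonregular cores form a real algebraic set of codimension at least three. By transversality, its complement is simply connected. Fill in the loop $R(t)^{-1}\cdot S_0$ for any regular $S_0$, and normalise.

For $k>2$, replace each core $S'$ of this disc by the normalisation of $S'\oplus S''$, where $S'':=\sum_{j=3}^ke_j^{\otimes D}$. This tensor has full multilinear rank. Suppose that $\Omega*(S'\oplus S'')=0$, and consider the block whose $i$th index exceeds $2$ and whose other indices do not. Since $D\ge3$, its flattening is the lower off-diagonal block of $\Omega_i$ times $S'_{(i)}$. Hence, all $\Omega_i$ are block diagonal. The diagonal blocks vanish by the regularity of $S'$ and the computation in Example 7.1. ∎

*Proof of Theorem 1.4.* Let $\mathcal C$ be the image of $\Psi$, which depends only on $k$ and $D$. By compactness, $\kappa_\circ$ is bounded on $\mathcal C$. Fix $U\in\mathrm{St}$ and suppose that $\bar\kappa[H](U\cdot S)<c\sqrt n$ for all $S\in\mathcal C$. We derive a contradiction if $c=c_{k,D}$ is small enough.

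Call a nonempty $2$-separated set $\Gamma\subset K$ *typical* for $S$ if
$$
\mathbb E\,d_{PH}(\Gamma(QU,S),\Gamma)\le\tfrac18.
$$
By (3.1) and Lemma 5.2 with $E_i=\mathbb R^{n_i}$, every $S\in\mathcal C$ has a typical set once $c$ is small. If $\Gamma_0$ is typical for $S_0$, then $R(t)^{-1}\Gamma_0$ is typical for $R(t)^{-1}\cdot S_0$. This follows from (3.3), because $QUR(t)^{-1}$ is uniform in $\mathrm{St}$.

Since the mean condition numbers are finite, each $S\in\mathcal C$ has an $\varepsilon_S>0$ with $\mathbb E\,\omega_{\varepsilon_S}(QU\cdot S)<\frac18$. By (3.4), typical sets of any two cores within distance $\varepsilon_S$ of $S$ are less than $\frac12$ apart.

Triangulate the disc so finely that the image of each edge lies in one of these balls, and that the boundary vertices divide $R$ into arcs shorter than $\frac12$. Assign a typical set to every vertex, choosing $R(t)^{-1}\Gamma_0$ on the boundary. Lemma 4.3 applies with $r=2$ and gives $L=0$. Hence, $R$ is contractible, which is a contradiction. ∎
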